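# Ranked Reciprocity Characterizes Consensus Systems with Robustly and Uniformly Bounded Trajectory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time consensus systems with finitely many agents and arbitrary nonnegative, locally integrable, directed weights. We introduce an integral condition on the weights, *ranked reciprocity*, and prove that it is necessary and sufficient for the following property: whenever the weights are multiplied by gains bounded away from zero and infinity, the length of every trajectory is at most a constant times its initial spread, uniformly in the starting time. The condition is also equivalent to a uniform bound on the quadratic disagreement energy of the unperturbed system. This one linear estimate therefore implies convergence under all couplings in a positive bounded sector. Uniformity cannot be dropped in general. It is automatic, however, for hypotheses imposed separately on time windows of bounded total interaction: any such hypothesis that guarantees convergence, with agreement along persistent interactions, implies ranked reciprocity.

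## I. Introduction

Let $n$ agents update real values $x_1,\dots,x_n$ according to

$$\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\,\big(x_j(t)-x_i(t)\big),\tag{1}$$

where $a_{ij}(t)\ge 0$ is the influence of $j$ on $i$. Martin and Hendrickx [1] proved that (1) converges if time can be divided into windows of bounded total interaction, in each of which every group receives at least a fixed fraction of the influence that it exerts. They also built an oscillating three-agent system whose windows are perfectly balanced but carry unbounded interaction.

Their hypothesis is not necessary. A follower converges to a leader who never listens, and we will see that the oscillating system converges once the phases in each window are reordered. This raises the question of how much reciprocity is really required. We answer it for a strong form of convergence: trajectories should have uniformly bounded length, and this should survive bounded changes of gain on the links. Robustness of this kind is what allows a linear theorem to be applied to saturated or state-dependent systems.

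The paper is organized as follows. The rest of this section reviews earlier work, explains our condition and summarizes the results, which are stated in Section II. Section III gives examples, Section IV an application, and Section V the proofs. Section VI concludes.

### State of the art

One family of convergence results rests on connectivity. Moreau [2] assumes bounded weights and a root that reaches all agents in every interval of a fixed length. Shi and Johansson [3] assume a rooted persistent graph whose weights are comparable to each other. These results lead to a single consensus value.

A second family rests on reciprocity and allows several clusters. It includes the cut-balance condition of Hendrickx and Tsitsiklis [4] and its non-instantaneous versions [1], [5]. The closest work to ours is that of Parasnis, Franceschetti and Touri [6]. Their *approximate reciprocity* requires cut-balance on every interval up to an additive constant. Under mild regularity conditions, they show it to be equivalent to the existence of a uniformly positive absolute probability sequence, a property used in [7] to construct Lyapunov functions. That characterization concerns networks in which every agent remains influential, so it excludes leader–follower systems. In another direction, Martin and Girard [8] let the reciprocity ratio diverge slowly. Their result is not uniform in time and is not contained in ours.

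Exact conditions for consensus are known for doubly stochastic and balanced chains [9], [10], and for arbitrary products from a compact set of stochastic matrices [11]. For a finite set of matrices, convergence of all products implies bounded variation of the trajectories [12]. Chazelle's $s$-energy [13], [14] measures accumulated disagreement along active links, and is bounded in those works for bidirectional systems with weights bounded below. We know of no earlier characterization of the directed weights for which such an energy is uniformly finite.

### Ranked reciprocity

Split the agents into two sides, and imagine that an agent influenced by the other side may cross over to it. Cut-balance says that heavy traffic between the sides always gives a chosen side an opportunity to shrink. Rooted connectivity says the same of the side that does not contain the root. In both cases, traffic is repaid by an opportunity to lower a bounded counter attached to the cut.

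Ranked reciprocity allows this counter to be any bounded integer function of the cut and of time. The dependence on time lets the condition detect the order in which interactions occur.

### Contributions

Theorem 1 shows that ranked reciprocity is equivalent to uniformly bounded trajectory length under bounded gains, to uniformly finite energy of the unperturbed system, and to the existence of a pairwise Lyapunov function. It assumes no connectivity, dwell time or pointwise bound on the weights.

Theorem 2 bounds the speed of convergence under ranked reciprocity in terms of the amount of interaction, a question raised in the conclusion of [1]. Theorem 3 is a converse to the main theorem of [1]: for windows of bounded interaction, every window-by-window hypothesis that gives convergence and agreement along persistent interactions implies ranked reciprocity.

Our proofs use the classical duality with the voter model [15]. Ranking functions are a standard tool for the termination of probabilistic programs [16], and splitting the agents at a large gap is an idea from $s$-energy estimates [14]. The main new step is Proposition 9, which shows that uniformly finite energy of the averaging system forces a bounded expected number of opinion changes in the voter model.

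## II. Problem Statement and Main Results

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. The weights $a=(a_{ij})$ are nonnegative and locally integrable on $[0,\infty)$, and $a_{ii}=0$. A *trajectory started at $s$* is a locally absolutely continuous solution of (1) on $[s,\infty)$. It satisfies $x(t)=\Phi(t,s)x(s)$ with $\Phi(t,s)$ stochastic, so its *spread*

$$\Delta(x)=\max_i x_i-\min_i x_i$$

is nonincreasing. The trajectory is *normalized* if $\Delta(x(s))\le1$.

The system achieves *local consensus* if every trajectory converges, and the limits of $x_i$ and $x_j$ agree whenever $\int_0^\infty a_{ij}=\infty$. For $\kappa\ge1$, a *$\kappa$-perturbation* of $a$ is a family of measurable weights $b$ with

$$a_{ij}(t)/\kappa\le b_{ij}(t)\le\kappa\, a_{ij}(t).$$

We define the *length*, the *energy* of order $p\ge 1$, and the *count* at distance $\varepsilon>0$ by

$$\Lambda(a)=\sup\int_s^\infty\sum_i|\dot x_i|\,dt,\qquad E_p(a)=\sup\int_s^\infty\sum_{i,j}a_{ij}|x_i-x_j|^p\,dt,$$

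$$C_\varepsilon(a)=\sup\int_s^\infty\sum_{i,j}a_{ij}\,\mathbf 1\{|x_i-x_j|\ge\varepsilon\}\,dt .$$

Each supremum is over all $s\ge0$ and all normalized trajectories started at $s$. We use the same names for these integrals along a given piece of trajectory. The last two are continuous-time analogues of quantities in [13]. Clearly

$$\Lambda\le E_1,\qquad \varepsilon^pC_\varepsilon\le E_p\le E_1.\tag{2}$$

A set $S\subseteq\mathcal N$ divides the agents into two *sides*, $S$ and $\mathcal N\setminus S$. Let $S^i=S\,\triangle\,\{i\}$ be the set obtained when agent $i$ changes side, and let

$$f_i(t,S)=\sum_{j\text{ not on the side of }i}a_{ij}(t),\qquad w(t,S)=\sum_{i\in\mathcal N}f_i(t,S).$$

The integral of $w(\cdot,S)$ over an interval is the *traffic* across $S$. It counts both directions.

**Assumption 1 (Ranked reciprocity).** There exist an integer $m\ge0$, constants $M>0$ and $\delta\in(0,1]$, and a *rank* $r(t,S)\in\{0,\dots,m\}$, measurable in $t$, such that for all $S\subseteq\mathcal N$ and $s\le t$,

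$$\int_s^t w(u,S)\,du\ge M\quad\Longrightarrow\quad\int_s^t\sum_i f_i(u,S)\,\mathbf 1\{r(u,S^i)<r(s,S)\}\,du\ge\delta.\tag{3}$$

For given $M$ and $\delta$, the rank can be constructed from integrals of the weights, without solving (1). Put $R_{-1}=\emptyset$. Let $R_k$ consist of the pairs $(s,S)$ for which (3) holds for all $t$, with the indicator replaced by $\mathbf 1\{(u,S^i)\in R_{k-1}\}$. These sets increase, and by induction every valid rank satisfies $\{r\le k\}\subseteq R_k$. Assumption 1 thus holds with constants $m,M,\delta$ exactly when $R_m$ contains all pairs. One can then take $r(s,S)=\min\{k:(s,S)\in R_k\}$.

Our main result also involves the *voter model* with rates $a$. Each ordered pair $(i,j)$ has an independent Poisson clock of intensity $a_{ij}(t)$, and when it rings, $i$ replaces its opinion by that of $j$. Let $F(s,S)$ be the expected number of opinion changes, or *flips*, after time $s$ when the opinions at time $s$ are $\mathbf 1_S$. Set $F(a)=\sup_{s,S}F(s,S)$.

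**Theorem 1.** *For nonnegative, locally integrable weights $a$, the following are equivalent.*

- *(i) Assumption 1 holds.*
- *(ii) For every $\kappa\ge1$, every $\kappa$-perturbation $b$ has $\Lambda(b)<\infty$.*
- *(iii) For some $\kappa>1$, every $\kappa$-perturbation $b$ has $\Lambda(b)<\infty$.*
- *(iv) $E_p(a)<\infty$ for some $p\ge1$, or equivalently for all $p\ge 1$.*
- *(v) $C_\varepsilon(a)<\infty$ for some $\varepsilon\in(0,1/(n-1))$.*
- *(vi) $F(a)<\infty$.*
- *(vii) There are bounded functions $c_{kl}(t)\ge0$ with the following property. For every convex $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$, the function $V_\varphi(t,x)=\sum_{k\ne l}c_{kl}(t)\varphi(x_k-x_l)$ satisfies, along all trajectories,*

$$V_\varphi(t,x(t))+\int_s^t\sum_{i,j}a_{ij}\,\varphi(x_i-x_j)\,du\le V_\varphi(s,x(s)).\tag{4}$$

Call an interval a *round* if every nonempty proper subset of $\mathcal N$ has traffic at least $1$ on it, for the weights $a$.

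**Theorem 2.** *Suppose that Assumption 1 holds. Let $b$ be a $\kappa$-perturbation of $a$, and set*

$$\Gamma=(m+1)\left(\kappa e^{\kappa M}/\delta\right)^{m+1}.$$

*Then $\Lambda(b)\le E_1(b)\le\Gamma$, and the system with weights $b$ achieves local consensus. If $[s,t]$ contains $\nu$ nonoverlapping rounds, its trajectories satisfy*

$$\Delta(x(t))\le 2^{-\lfloor\nu/\nu_0\rfloor}\,\Delta(x(s)),\qquad \nu_0=\lceil4\kappa(n-1)\Gamma\rceil .$$

The properties in Theorem 1 are uniform in the starting time. For hypotheses of the form used in [1], this uniformity follows from the qualitative conclusion alone.

A *window* is a family of integrable weights on $[0,1]$, extended by zero. Unit duration is no restriction, because our definitions are invariant under changes of time. Given a set $\mathcal W$ of windows, a *concatenation* uses an arbitrary element of $\mathcal W$ on each interval $[k,k+1]$.

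**Theorem 3.** *Let $\mathcal W$ be a set of windows with $\sup_{v\in\mathcal W}E_1(v)<\infty$. All concatenations achieve local consensus if and only if they all satisfy Assumption 1 with common constants $m,M,\delta$.*

The hypothesis on $\mathcal W$ holds if the integrals of the weights over a window are uniformly bounded, which is Assumption 2 of [1]. It also holds if each window consists of a bounded number of phases with one active arc, however strong. Indeed, the energy of such a phase is the distance moved by the listener.

**Remark 1.** As in [1, Remark 1], the results extend to nonlinear systems. Consider

$$\dot x_i=\sum_j a_{ij}(t)\,\psi_{ij}(t,x_j-x_i),$$

with Borel couplings satisfying $\psi_{ij}(t,0)=0$ and $1/\kappa\le\psi_{ij}(t,z)/z\le\kappa$ for $z\neq0$. Every solution is a trajectory of a $\kappa$-perturbation of $a$. Hence $E_2(a)<\infty$ implies convergence of all these solutions, for every $\kappa$. Vector states with scalar weights are treated coordinate by coordinate.

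## III. Examples

### A. Systems with ranked reciprocity

*Example 1: reciprocity.* Approximate reciprocity [6] means that, for some $K,D\ge0$, all sets $S$ and all intervals $I$,

$$\int_I\sum_{i\in S,\,j\notin S}a_{ji}\le K\int_I\sum_{i\in S,\,j\notin S}a_{ij}+D .$$

The assumptions of [1] imply this, since an interval consists of complete windows and at most two incomplete ones. Take $r(t,S)=|S|$. The second integral in (3) is then the influence received by $S$. Assumption 1 holds with $m=n$, $M=D+1$ and $\delta=1/(K+1)$.

*Example 2: a root.* Fix an agent, called the root, and let $r(t,S)$ be the size of the side not containing it. The second integral in (3) is the influence received by that side.

In the setting of [2], the weights are bounded by some $\bar a$. On every interval of length $T$, the arcs with integral at least $\delta\le 1$ connect the root to all agents. Then (3) holds with $M=n^2\bar aT$. The same rank works in the setting of [3], where the traffic is at most a constant times the integral of any persistent weight, plus a constant.

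*Example 3: the order matters.* Write $(i\leftarrow j)$ for a unit time interval on which only $a_{ij}$ is nonzero, and call $\int a_{ij}$ the *strength* of this phase. Consider two schedules whose $p$-th period has four phases of strength $\rho_p$:

$$\text{I}:\ (2\leftarrow1)(1\leftarrow2)(2\leftarrow3)(3\leftarrow2),$$

$$\text{II}:\ (2\leftarrow1)(3\leftarrow2)(2\leftarrow3)(1\leftarrow2).$$

They have the same integrals over every period. Schedule I is the counterexample of [1], and oscillates when $\rho_p$ grows fast. Schedule II satisfies Assumption 1 for every sequence $\rho_p\ge1$, by Proposition 4 below.

If $\rho_p$ is unbounded, the rank for Schedule II must depend on time. Otherwise, a strong phase $(2\leftarrow1)$ would force $r(\{1,2\})<r(\{1\})$, and a strong phase $(2\leftarrow3)$ would force the opposite inequality.

### B. Necessity of the restrictions in Theorem 1

*Example 4: uniformity in the starting time.* Run Schedule I with $e^{-\rho_p}=p^{-1/2}$ for $p=4,5,\dots$ Every entry in the first column of the transition matrix of period $p$ is at least

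$$e^{-\rho_p}(1-e^{-\rho_p})^2\ge p^{-1/2}/4 .$$

The spread is thus multiplied by at most $1-p^{-1/2}/4$, and the successive spreads are summable. Every trajectory has finite energy.

Now multiply all weights by $4$ and start from $(0,\frac12,1)$. In period $p$, each of $1-x_1$ and $x_3$ is multiplied by at least $1-p^{-2}$, as computed in [1]. Since $\prod_{p\ge4}(1-p^{-2})=3/4$, we always have $x_3-x_1\ge1/2$, and $x_2$ oscillates. Finite energy of each individual trajectory therefore does not give robust convergence.

*Example 5: the thresholds on $\kappa$ and $\varepsilon$.* For $n\ge3$, let $a_{i,i-1}=a_{i,i+1}=1$ for $1<i<n$, and let all other weights vanish. Normalized trajectories approach evenly spaced equilibria at a uniform exponential rate. Hence $\Lambda(a)<\infty$, and $C_\varepsilon(a)<\infty$ for every $\varepsilon>1/(n-1)$. Yet $E_1(a)=\infty$. One cannot allow $\kappa=1$ in (iii), or enlarge the constant $1/(n-1)$ in (v).

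*Example 6: the cost of a gain change.* Lemma 7, Proposition 9 and Theorem 2 bound $\Lambda(b)$ by the exponential of a polynomial in $E_1(a)$, for fixed $n$ and $\kappa$. A loss of this type is unavoidable. Take four agents and an integer $J\ge9$, and repeat the period

$$(2\leftarrow1)\,\big[(3\leftarrow2)(2\leftarrow4)(2\leftarrow3)(3\leftarrow4)\big]^J\,(4\leftarrow2)(3\leftarrow4),$$

with all strengths equal to $\log J$. The first column of the period's transition matrix is at least $(1-1/J)^{2J+3}$, which is bounded away from zero. So $E_1(a)=O(J)$.

Obtain $b$ by halving $a_{23}$ and $a_{32}$. Each bracket now multiplies $\max(|x_2-x_4|,|x_3-x_4|)$ by at most $1-J^{-1/2}/2$. After the $J$ brackets this quantity is at most $\eta=e^{-\sqrt J/2}$, so $x_4$ moves by at most $\eta$ per period. Starting from $(0,1,1,1)$, each of the first $\lfloor1/(4\eta)\rfloor$ periods begins with $x_2\ge1/2$, and its first phase moves $x_2$ by at least $1/4$. Thus

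$$\Lambda(b)\ge\tfrac14\big\lfloor e^{\sqrt J/2}/4\big\rfloor .$$

## IV. Application to Mobile Robots Sharing a Broadcast Channel

Consider robots with positions $x_i\in\mathbb R^2$ and dynamics

$$\dot x_i=\sum_j a_{ij}(t)\operatorname{sat}(x_j-x_i),\qquad \operatorname{sat}(z)=\frac{z}{\max(1,\|z\|/\mu)},\tag{5}$$

where $\mu>0$ and $a=a^0+a^1$. The nonnegative weights $a^0$ describe mutual sensing and are cut-balanced:

$$\sum_{i\in S,\,j\notin S}a^0_{ji}(t)\le K\sum_{i\in S,\,j\notin S}a^0_{ij}(t)\qquad\text{for all }S,t.$$

The nonnegative weights $a^1$ describe a one-way broadcast channel controlled by a token. Robot $h_k$ holds the token during the *turn* $[t_k,t_{k+1})$, where $t_0=0$ and $t_k\to\infty$. During that turn, $a^1_{ij}=0$ unless $j=h_k$. The next holder must have listened to the current one: for some $\beta\in(0,1]$,

$$\int_{t_k}^{t_{k+1}}a_{h_{k+1}h_k}\,dt\ge\beta\qquad\text{for all }k.\tag{6}$$

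Durations, intensities and audiences are otherwise arbitrary. In general, such a system is neither approximately reciprocal nor uniformly connected.

**Proposition 4.** *These weights satisfy Assumption 1 with $m=2n-1$, $\delta=\beta/n$ and $M=(K+1)\delta$. All positions in (5) converge, and robots $i,j$ with $\int_0^\infty a_{ij}=\infty$ have the same limit. The total distance travelled is bounded in terms of $n,K,\beta,\mu$ and the initial diameter only.*

*Proof.* For $t$ in turn $k$, let $O(t,S)$ be the side not containing $h_k$. Call $(t,S)$ *safe* if

$$h_{k+1}\notin O(t,S)\qquad\text{or}\qquad\int_t^{t_{k+1}}a_{h_{k+1}h_k}\ge\delta\,|O(t,S)| .$$

By (6), every pair $(t_k,S)$ is safe. Set $r=|O|$ on safe pairs and $r=n+|O|$ on the others. The holder is outside $O$, so cut-balance gives

$$w(u,S)\le(K+1)\sum_{i\in O(u,S)}f_i(u,S).\tag{7}$$

Fix $(s,S)$. Let $s'=s$ if this pair is safe, and otherwise let $s'$ be the end of the current turn. Among the turns ending strictly after $s'$, let $k$ be the first in which $h_k$ and $h_{k+1}$ are on different sides. Let $t^*$ be the first time with

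$$\int_{\max(s',t_k)}^{t^*}a_{h_{k+1}h_k}=\delta .$$

The pair $(\max(s',t_k),S)$ is safe, so $t^*\le t_{k+1}$. If there is no such turn, put $t^*=\infty$.

We claim that $r(u,S^i)<r(s,S)$ for $u\in[s,t^*)$ and $i\in O(u,S)$. If $u<s'$, the new rank is at most $n+|O(s,S)|-1$, as required. If $u\ge s'$, then $O(u,S)=O(s',S)$, and $(u,S^i)$ is safe. Indeed, before turn $k$ the current and next holders are on the same side, and during turn $k$ the remaining integral is at least $\delta(|O(s',S)|-1)$. The new rank is therefore $|O(s',S)|-1<r(s,S)$.

If $t\ge t^*$, the claim shows that the second integral in (3) is at least $\delta$. If $t<t^*$ and the traffic is at least $M$, the same follows from (7). This proves Assumption 1.

Each coordinate of (5) solves (1) with weights $b_{ij}=a_{ij}/\max(1,\|x_j-x_i\|/\mu)$. The positions thus stay in their initial convex hull, of diameter $D_0$. So $b$ is a $\kappa$-perturbation with $\kappa=\max(1,D_0/\mu)$. Theorem 2 gives the conclusions, with total distance at most $2\Gamma D_0$. ∎

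Schedule II is produced by one token following $1\to2\to3\to2\to1$. Schedule I is produced by two tokens, following $1\to2\to1$ and $3\to2\to3$. The proposition therefore fails with two tokens.

## V. Proofs

### A. Proof of Theorem 1

Let $\xi(t)$ be the vector of opinions in the voter model, where real opinions are allowed. Only finitely many clocks ring in a bounded interval, almost surely. Since $\xi_i$ jumps to $\xi_j$ at rate $a_{ij}$, the mean $\mathbb E\,\xi(t)$ solves (1).

If $\xi(s)=\mathbf 1_S$, then $X(t)=\{i:\xi_i(t)=1\}$ is a Markov process that jumps from a set $U$ to $U^i$ at rate $f_i(t,U)$. Consequently,

$$F(s,S)=\int_s^\infty\sum_{i,j}a_{ij}\,\mathbb E|\xi_i-\xi_j|\,dt.\tag{8}$$

The first flip occurs at time $u$ and concerns agent $i$ with density

$$f_i(u,S)\exp\Big(-\int_s^u w(v,S)\,dv\Big).\tag{9}$$

We write $F_T(s,S)$ for the expected number of flips in $(s,T]$. It is continuous in $s$, is at most $\int_0^T\sum_{i,j}a_{ij}$, and increases to $F(s,S)$ as $T\to\infty$. In particular, $F(\cdot,S)$ is measurable.

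**Lemma 5.** *If $F(a)<\infty$, then (vii) holds and $E_1(a)\le F(a)$.*

*Proof.* Tracing the copies backward gives $\xi_i(u)=\xi_{\alpha_i(u,t)}(t)$ for $u\ge t$, where the index $\alpha_i(u,t)$ depends only on the clocks in $(t,u]$. For $k\ne l$, set

$$c_{kl}(t)=\int_t^\infty\sum_{i,j}a_{ij}(u)\,\mathbb P\big(\alpha_i(u,t)=k,\ \alpha_j(u,t)=l\big)\,du .$$

For the voter model started from $\xi(t)=x$, we then have

$$V_\varphi(t,x)=\mathbb E\int_t^\infty\sum_{i,j}a_{ij}\,\varphi(\xi_i-\xi_j)\,du .$$

By (8), $V_{|\cdot|}(t,\mathbf 1_S)=F(t,S)$. Taking $S=\{k\}$ shows that $c_{kl}(t)\le F(a)$.

Now start from $\xi(s)=x(s)$. The Markov property gives

$$V_\varphi(s,x(s))=\int_s^t\sum_{i,j}a_{ij}\,\mathbb E\,\varphi(\xi_i-\xi_j)\,du+\mathbb E\,V_\varphi(t,\xi(t)).$$

Jensen's inequality, applied to both terms, yields (4).

A normalized trajectory can be translated so that $x(s)\in[0,1]^n$. The convex function $V_{|\cdot|}(s,\cdot)$ attains its maximum on this cube at a vertex. Hence (4) gives $E_1(a)\le F(a)$. ∎

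**Lemma 6.** *Under Assumption 1, every $\kappa$-perturbation $b$ satisfies $F(b)\le\Gamma$.*

*Proof.* The weights $b$ satisfy (3) with the same rank and with constants $\kappa M$ and $\delta/\kappa$. It therefore suffices to treat $b=a$ and $\kappa=1$.

Fix $T$ and put $q=\delta e^{-M}$. Let $G_k$ be the supremum of $F_T(s,S)$ over the pairs with $s\le T$ and $r(s,S)\le k$, an empty supremum being $0$. Thus $G_{-1}=0$, and $G:=G_m$ is finite.

Take a pair of rank at most $k$. If the traffic across $S$ on $[s,T]$ is less than $M$, then with probability at least $q$ there is no flip. Otherwise, choose $t\le T$ at which the traffic equals $M$. By (3) and (9), with probability at least $q$ the first flip occurs by time $t$ and leads to a pair of rank at most $k-1$. In both cases, $F_T(s,S)\le1+qG_{k-1}+(1-q)G$. Hence

$$G-G_{k-1}\le q^{-1}(1+G-G_k).$$

Applying this for $k=m,\dots,0$ gives $G\le\sum_{l=1}^{m+1}q^{-l}\le(m+1)q^{-(m+1)}$. Let $T\to\infty$. ∎

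**Lemma 7.** *If $F(a)\le B<\infty$, then Assumption 1 holds with*

$$m=\lfloor2B\rfloor,\qquad M=\log(4B+2),\qquad\delta=1/(4B+2).$$

*Proof.* Define $r(t,S)=\lfloor2F(t,S)\rfloor$. Suppose that the traffic across $S$ on $[s,t]$ is at least $M$, and write $z=F(s,S)$. Let $P$ be the probability that the first flip occurs by time $t$ and leads to a pair where $F\le z-\frac12$. Such a pair has rank smaller than $r(s,S)$.

A first flip occurs by time $t$ with probability at least $1-e^{-M}$. Conditioning on this flip gives

$$z\ge(1-e^{-M}-P)\left(z+\tfrac12\right).$$

Therefore $P\ge\frac1{2z+1}-e^{-M}\ge\delta$. By (9), $P$ is at most the second integral in (3). ∎

We now turn to the implication from (v) to (vi). Jensen's inequality is of no use here, since two agents can have equal mean opinions and still disagree often in the voter model. We proceed by cutting the network into smaller ones.

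**Lemma 8.** *Let $x$ be a trajectory with $\Delta(x(u))\le1$, and let $U\subseteq\mathcal N$. Let $y$ solve (1) with all weights across $U$ deleted, with $y(u)=x(u)$. Then, for $t\ge u$ and all $i,j$,*

$$\big|(x_i-x_j)(t)-(y_i-y_j)(t)\big|\le\int_u^t w(v,U)\,dv .$$

*Proof.* Variation of constants gives $x(t)-y(t)=\int_u^t\Phi(t,v)e(v)\,dv$, where $e_i$ is the sum of $a_{ij}(y_j-y_i)$ over the agents $j$ on the other side from $i$. Since $\Delta(y)\le1$,

$$\Delta(\Phi(t,v)e(v))\le\Delta(e(v))\le\|e(v)\|_1\le w(v,U).$$

The result follows because $\Delta$ is a seminorm. ∎

**Proposition 9.** *For $n\ge2$ and $0<\varepsilon<1/(n-1)$, there is a constant $\gamma(n,\varepsilon)$ such that all weights with $C_\varepsilon(a)<\infty$ satisfy*

$$F(a)\le\gamma(n,\varepsilon)\,\big(1+C_\varepsilon(a)\big)^{n-2}.$$

*Proof.* We use induction on $n$. A system with one or two agents has at most one flip. Let $n\ge3$, and put

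$$C=C_\varepsilon(a),\qquad\varepsilon'=\tfrac12\Big(\varepsilon+\frac1{n-1}\Big),\qquad\eta=\varepsilon'-\varepsilon,\qquad\theta=(n-1)\varepsilon' .$$

Both $\eta$ and $\theta$ lie in $(0,1)$. By induction, every system with fewer than $n$ agents and with $C_{\varepsilon'}\le C$ satisfies

$$F\le B:=\gamma'(1+C)^{n-3},$$

where $\gamma'$ depends only on $n$ and $\varepsilon$. Define also

$$\tau(s,t)=\max\{\Delta(\Phi(t,s)y):y\in[0,1]^n\}.$$

This function is continuous in $t$, and $\tau(s,s)=1$.

*Claim 1. If a nonempty proper set $U$ has traffic at most $\eta$ on $[u,v]$, then $F_v(u,S)\le4B+1$ for every $S$.*

Let $a^U$ be the system on the agents of $U$ whose weights equal $a_{ij}$ during $[u,v]$ and vanish at other times. To bound $C_{\varepsilon'}(a^U)$, it suffices to consider trajectories $y$ started in $[u,v]$ with values in $[0,1]$. Extend $y$ by zero outside $U$, and let $x$ be the trajectory of $a$ with the same initial state. By Lemma 8, up to time $v$,

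$$|y_i-y_j|\ge\varepsilon'\quad\Longrightarrow\quad|x_i-x_j|\ge\varepsilon .$$

Thus $C_{\varepsilon'}(a^U)\le C$, and so $F(a^U)\le B$. The same holds for $\mathcal N\setminus U$.

Condition on the clocks across $U$ during $(u,v]$. Their number $Z$ of rings has mean at most $\eta<1$. These rings divide $(u,v]$ into $Z+1$ intervals, on each of which the two groups evolve as separate voter models. The internal clocks are independent of the conditioning, and the bound $B$ holds for every starting time and state. The conditional expected number of flips is therefore at most $2B(Z+1)+Z$. Taking expectations proves the claim.

*Claim 2. If $\tau(s,t)\ge\theta$, then $F_t(s,S)\le H:=(1+C/\eta)(4B+1)$ for every $S$.*

Choose a normalized trajectory $x$ started at $s$ with $\Delta(x(t))\ge\theta$. Its spread is at least $\theta$ throughout $[s,t]$. We use it to construct a deterministic partition of $[s,t]$, beginning with $u_0=s$.

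Given $u_k<t$, two consecutive sorted values of $x(u_k)$ differ by at least $\theta/(n-1)=\varepsilon'$. Let $U_k$ be the set of agents above this gap. Let $u_{k+1}$ be the first time at which the traffic across $U_k$ since $u_k$ reaches $\eta$, or $t$ if it stays below $\eta$ on $[u_k,t]$.

If the weights across $U_k$ were deleted, the gap could not shrink. By Lemma 8, agents on different sides of $U_k$ therefore remain at distance at least $\varepsilon'-\eta=\varepsilon$ on $[u_k,u_{k+1}]$. Each interval on which the traffic reaches $\eta$ thus contributes at least $\eta$ to the count of $x$ at distance $\varepsilon$. There are at most $C/\eta$ such intervals. The construction reaches $t$ after at most $1+C/\eta$ intervals, and Claim 1 applies to each of them.

*Claim 3. If $\tau(s,t)\le\theta$, then from any state $\mathbf 1_S$ at time $s$, the voters are unanimous at time $t$ with probability at least $q:=((1-\theta)/2)^n$.*

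We need a simple case of positive correlation (compare [17]), which we prove directly. Let $x=\mathbb E\,\xi$. For nonempty $A\subseteq\mathcal N$, put

$$h_A=\mathbb P(\xi_i=1\text{ for all }i\in A),\qquad g_A=\prod_{i\in A}x_i .$$

The copying rule gives

$$\dot h_A=\sum_{i\in A}\sum_j a_{ij}\big(h_{(A\setminus\{i\})\cup\{j\}}-h_A\big).$$

Since $0\le x_j\le 1$, we have $x_j\prod_{l\in A\setminus\{i\}}x_l\le g_{(A\setminus\{i\})\cup\{j\}}$. Hence $g$ satisfies the same system with $\le$ in place of equality. This linear system has nonnegative off-diagonal coefficients, and $g(s)=h(s)$. It follows that $g\le h$.

Applying this to both opinions, the probability of unanimity at time $t$ is at least

$$\prod_i x_i(t)+\prod_i(1-x_i(t)).$$

As $\Delta(x(t))\le\theta$, one of $\min_i x_i(t)$ and $1-\max_i x_i(t)$ is at least $(1-\theta)/2$. This proves the claim.

To finish, fix $T$ and let $G=\sup_{s\le T,\,S}F_T(s,S)$, which is finite. If $\tau(s,T)\ge\theta$, Claim 2 gives $F_T(s,S)\le H$. Otherwise, choose $t\in(s,T)$ with $\tau(s,t)=\theta$. No flip occurs after unanimity, so Claims 2 and 3 give

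$$F_T(s,S)\le H+(1-q)G .$$

Thus $G\le H/q$. Letting $T\to\infty$ yields $F(a)\le H/q$, a bound of the required form. ∎

**Lemma 10.** *If $E_1(a)=\infty$, then for every $\kappa>1$ there is a $\kappa$-perturbation $b$ with $\Lambda(b)=\infty$.*

*Proof.* The energy spent before time $T$ by a normalized trajectory is at most $\int_0^T\sum_{i,j}a_{ij}$. So the energy remains unbounded over trajectories started after $T$. We can therefore choose successive disjoint bounded intervals $I_1,I_2,\dots$ such that, for each $k$, some normalized trajectory $x$ started at the left end of $I_k$ and some pair $(i,j)$ satisfy

$$\int_{I_k}|z|\,dt\ge k,\qquad z=a_{ij}(x_j-x_i).$$

Put $\lambda=1-1/\kappa$. On $I_k$, multiply this one weight by $1+\lambda\sin\omega t$, which lies in $[1/\kappa,\kappa]$. Let $x^\omega$ be the resulting trajectory with the same initial state.

As $\omega\to\infty$, the indefinite integrals of $z\sin\omega t$ from the left end of $I_k$ tend to zero uniformly, by the Riemann–Lebesgue lemma and equicontinuity. Gronwall's inequality then gives $x^\omega\to x$ uniformly on $I_k$. Hence

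$$\dot x_i^\omega=\dot x_i+\lambda z\sin\omega t+o(1)\qquad\text{in }L^1(I_k).$$

Multiply by $\operatorname{sgn}(z)\sin\omega t$ and integrate. The Riemann–Lebesgue lemma yields

$$\liminf_{\omega\to\infty}\int_{I_k}|\dot x_i^\omega|\,dt\ge\frac\lambda2\int_{I_k}|z|\,dt\ge\frac{\lambda k}2 .$$

On each $I_k$, choose $\omega$ so that this length exceeds $\lambda k/3$, and keep $b=a$ outside these intervals. Then $\Lambda(b)=\infty$. ∎

*Proof of Theorem 1.* Lemmas 6 and 7 show that (i) and (vi) are equivalent. Lemma 5 shows that (vi) implies (vii). Taking $\varphi(z)=|z|^p$ in (vii) gives $E_p(a)<\infty$ for every $p\ge1$. Finiteness for a single $p$ implies (v), by (2), and (v) implies (vi) by Proposition 9.

Under (i), Lemmas 5 and 6 give

$$\Lambda(b)\le E_1(b)\le F(b)\le\Gamma\tag{10}$$

for every $\kappa$-perturbation, which proves (ii). Finally, (ii) implies (iii), and (iii) implies (iv) by Lemma 10. ∎

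### B. Proof of Theorem 2

The bounds on length and energy are (10). A trajectory of finite length converges. If $x_i$ and $x_j$ have different limits, finite energy forces $\int_0^\infty b_{ij}<\infty$. This proves local consensus.

Consider a round starting at time $u$. Some cut separates the values $x_i(u)$ by a gap $g\ge\Delta(x(u))/(n-1)$. If the length travelled during the round is at least $g/2$, then so is the energy of order $1$. Otherwise, agents on different sides stay at distance at least $g/2$. The traffic for $b$ is at least $1/\kappa$, so the energy is at least $g/(2\kappa)$.

In both cases the round uses energy at least $\Delta(x(u))/(2\kappa(n-1))$. If $[s,t]$ contains $\nu_0$ nonoverlapping rounds, then

$$\frac{\nu_0\,\Delta(x(t))}{2\kappa(n-1)}\le\Gamma\,\Delta(x(s)),$$

so the spread is at least halved. Iterating gives the result. ∎

### C. Proof of Theorem 3

Sufficiency follows from Theorem 2. For necessity, suppose that all concatenations achieve local consensus, and put $\varepsilon=1/n$. By Proposition 9 and Lemma 7, it is enough to show that $C_\varepsilon$ is bounded over all concatenations. Suppose that it is not.

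By (2), one window, or part of one, contributes at most $\sup_{v\in\mathcal W}E_1(v)/\varepsilon$ to the count. For every $N$, we can therefore find a concatenation, a trajectory in $[0,1]^n$, and $N$ integer times such that the count between any two of them is at least $1$. When $N$ is large, two of the states at these times are as close as we wish.

We obtain a sequence of finite strings of windows, each with a reference trajectory of count at least $1$. The $k$-th reference trajectory goes from $y_k$ to $z_k$ in $[0,1]^n$, and $\|y_k-z_k\|_\infty\to0$. By compactness, we may pass to a subsequence along which $y_k$ and $z_k$ approach a common limit so fast that

$$\sum_k\|z_k-y_{k+1}\|_\infty\le\varepsilon/4 .$$

Concatenate these strings and start from $y_1$. Stochastic matrices do not increase the maximum norm. During the $k$-th string, the resulting trajectory $x$ thus stays within $\varepsilon/4$ of the $k$-th reference trajectory. Its count at distance $\varepsilon/2$ is therefore infinite, and some pair $(i,j)$ satisfies

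$$\int_0^\infty a_{ij}\,\mathbf 1\{|x_i-x_j|\ge\varepsilon/2\}\,dt=\infty .$$

For this pair, $\int_0^\infty a_{ij}=\infty$ while $x_i-x_j$ does not tend to zero. This contradicts local consensus. ∎

## VI. Conclusion

Reciprocity becomes an exact condition once the size of a group is replaced by a bounded, time-dependent rank. It then characterizes the consensus systems whose trajectories have uniformly bounded length under bounded gains. These are also the systems with uniformly finite energy, and those whose voter model has a uniformly bounded expected number of flips. For windows of bounded interaction, every window-by-window guarantee of local consensus falls within this class.

We have not characterized mere convergence of a single weight function, which can be destroyed by a constant gain, as Example 4 shows. The best dependence on $n$ in Proposition 9 also remains open.
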